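# Deconvolution for long memory linear processes: limit theorems and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the marginal density of a linear process with coefficients of order $k^{-\gamma}$, $1/2<\gamma<1$, from observations with additive errors. For ordinary smooth errors we find the variance and the limit law of the deconvolution kernel estimator, assuming only that the innovations have finite variance. The errors do not amplify the long memory term. This corrects the main theorem of Kulik (2008). We then show that for $\gamma<3/4$ a recentred estimator has a non-Gaussian limit and mean square error of order $n^{2-4\gamma}$, which is the minimax rate even without errors. This holds for all errors with finite variance whose characteristic function has no zeros and satisfies $\log(1/|\phi_\epsilon(t)|)=o(|t|^{1/\gamma})$. Among Gaussian scale mixtures the growth condition is also necessary. For Gaussian errors the minimax risk is $\exp\{-\Theta((\log n)^{1/(2\gamma)})\}$.

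## 1. Introduction

The effect of long range dependence (LRD) on kernel density estimation is well understood. The variance acquires an extra term, proportional to the variance of the sample mean and free of the bandwidth. The limit law depends on whether this term or the usual one dominates; see [8, 11, 25].

In the deconvolution problem one observes $Y_j=X_j+\epsilon_j$, $j=1,\dots,n$. The errors are i.i.d., independent of $(X_j)$, and have a known characteristic function $\phi_\epsilon$. The standard estimators [6, 20] of the density $f$ and the distribution function $F$ of $X_1$ are

$$\hat f_n(x)=\frac1{nh}\sum_{j=1}^n g_n\Big(\frac{x-Y_j}{h}\Big),\qquad \hat F_n(x)=\int_{-\infty}^x\hat f_n,\qquad g_n(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_K(t)}{\phi_\epsilon(t/h)}\,dt,$$

where $h=h_n$ and $\phi_K(t)=\int e^{itx}K(x)dx$. We refer to [5, 10] for independent data and to [7, 17] for weakly dependent data.

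Kulik [15] studied these estimators for LRD linear processes

$$X_j=\sum_{k\ge0}c_kZ_{j-k},\tag{1}$$

whose innovations have four moments and a smooth density. For errors that are ordinary smooth of order $\beta$, his Proposition 2.2 and Theorem 2.7 state that the long memory part of the variance is inflated by $h^{-2\beta}$. For supersmooth errors he obtains a logarithmic rate. The closest later work we know is by Honda [13], who showed that long memory of the covariates affects deconvolution kernel estimators in regression. Anevski [1] gives limit laws for an isotonic estimator of $F$ with subordinated Gaussian data and a decreasing error density. We know of no minimax result for deconvolution in model (1).

We first show that the inflation does not occur, and we give the correct limit theorem. It needs only two moments, which answers the question in [15, Remark 2.9], and it allows discrete innovations.

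We then determine the best possible rates. Suppose $|c_k|\asymp k^{-\gamma}$. If the mean is unknown, the minimax mean square error is of order $n^{1-2\gamma}$. In the centred model (1) it is of order $n^{2-4\gamma}$ for $\gamma<3/4$, and it is $n^{-1+o(1)}$ otherwise. For comparison, the rate given in [15] under strong dependence is $n^{-2(2\gamma-1)/(2+\beta)}$. Our rates also hold for supersmooth errors of any order below $1/\gamma$, and this threshold is sharp.

Several ingredients are known. Given $(X_j)$, the mean of $\hat f_n$ is the ordinary kernel estimator [20]. Expansions in multilinear forms are due to Ho and Hsing [12] and Wu [24], and martingale projections of $e^{itX_j}$ are used in [18]. The smoothness of infinite convolutions goes back to Wintner [23] and was exploited for density estimation in [11, 19]. That centring at the sample mean removes the first order term is known for symmetric statistics and empirical processes without errors [9, 16].

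## 2. Results

Throughout, the $Z_i$ are i.i.d. copies of $Z$, with $\mathrm EZ=0$ and $0<\sigma_Z^2=\mathrm EZ^2<\infty$. The function $\phi_\epsilon$ has no real zeros, and $\gamma\in(1/2,1)$. The *LRD assumption* means that $c_k\sim b_k$, where $(b_k)_{k\ge0}$ is positive, nonincreasing and regularly varying with index $-\gamma$. Monotonicity of $b$ is no restriction; see [4] for this and the other facts on regular variation used below.

We write $\|\cdot\|_p$ for norms of random variables and $|\cdot|_p$ for norms of functions. The positive constants $c,C$ may change from line to line. Bars denote averages over $j=1,\dots,n$. Put

$$\sigma_n^2=\mathrm{Var}\sum_{j=1}^nX_j,\qquad a_n=\sqrt n\,b_n,\qquad Q_j=\sum_{0\le k<l}c_kc_lZ_{j-k}Z_{j-l}.$$

We use two classical facts, valid under the LRD assumption. First, $\sigma_n/n\asymp a_n$ and $n\bar X_n/\sigma_n\xrightarrow{d}N(0,1)$; see [14, Theorem 18.6.5] for the latter. Second, if $\gamma<3/4$, then by [21] and its joint version in [3],

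$$(\bar X_n/a_n,\ \bar Q_n/a_n^2)\xrightarrow{d}(\Xi_1,\Xi_2),\tag{2}$$

where, for a Brownian motion $\mathbb B$,

$$\Xi_p=\sigma_Z^p\int_{u_1<\dots<u_p}\int_0^1\prod_{i=1}^p(s-u_i)_+^{-\gamma}\,ds\ d\mathbb B(u_1)\cdots d\mathbb B(u_p).$$

Let $m(t)=1+\#\{k:b_k|t|\ge1\}$. This function is regularly varying with index $1/\gamma\in(1,2)$. Lemma A in the Appendix gives

$$|\phi_X(t)|\le Ce^{-cm(t)}.\tag{3}$$

So $f$ always exists, is real analytic, and has bounded derivatives of all orders. Its zeros are isolated.

For a bounded function $w$ and $H(x)=\mathrm Ew(x+\epsilon)$, we use the decomposition

$$\frac1n\sum_{j=1}^nw(Y_j)-\mathrm Ew(Y_1)=\frac1n\sum_{j=1}^n\big(w(Y_j)-H(X_j)\big)+\frac1n\sum_{j=1}^n\big(H(X_j)-\mathrm EH(X_j)\big)=:M_n+L_n.\tag{4}$$

Given $\mathcal Z=\sigma(Z_i,i\in\mathbb Z)$, the terms of $M_n$ are independent and centred. In particular, $M_n$ and $L_n$ are orthogonal.

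### 2.1. Ordinary smooth errors

In this section we assume that, for some $\beta\ge1$ and $B_1\in\mathbb C\setminus\{0\}$,

$$t^\beta\phi_\epsilon(t)\to B_1\qquad(t\to+\infty).\tag{5}$$

The kernel is real and integrable, with

$$\int K=1,\qquad\int|t|^\beta|\phi_K(t)|dt<\infty,\qquad\int|t|^{2\beta}|\phi_K(t)|^2dt<\infty.\tag{6}$$

By (5), $\epsilon$ has a density $f_\epsilon$. Hence $f_Y=f*f_\epsilon$ is positive everywhere. We treat $\hat F_n^{(0)}=\hat F_n$ and $\hat F_n^{(1)}=\hat f_n$ together. For $r=0,1$ let

$$v_n=h^{-(2\beta+2r-1)},\qquad D_r=\frac1{2\pi|B_1|^2}\int|t|^{2\beta+2r-2}|\phi_K(t)|^2dt.$$

**Theorem 2.1.** *Assume LRD, (5), (6), $h\to0$ and $nh\to\infty$. If $r=0$, assume also that $g_n$ is integrable and $\mathrm E\epsilon^2<\infty$. Then, for every $x_0$,*

$$\hat F_n^{(r)}(x_0)-\mathrm E\hat F_n^{(r)}(x_0)=\Big(\frac{D_rf_Y(x_0)v_n}{n}\Big)^{1/2}\xi_n-f^{(r)}(x_0)\frac{\sigma_n}n\,\xi_n'+\rho_n,$$

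*where $(\xi_n,\xi_n')$ converges in law to a pair of independent standard normal variables and $\mathrm E\rho_n^2=o(v_n/n+\sigma_n^2/n^2)$. Moreover,*

$$\mathrm{Var}\,\hat F_n^{(r)}(x_0)=\frac{D_rf_Y(x_0)+o(1)}{nh^{2\beta+2r-1}}+\big(f^{(r)}(x_0)^2+o(1)\big)\frac{\sigma_n^2}{n^2}.\tag{7}$$

*In particular, if $f^{(r)}(x_0)\ne0$, the standardized estimator is asymptotically $N(0,1)$ for every such bandwidth sequence.*

**Corollary 2.2.** *If in addition $\int uK(u)du=0$ and $\int u^2|K(u)|du<\infty$, then the mean square error is the sum of (7) and*

$$\Big(\tfrac12f^{(r+1)}(x_0)\int u^2K(u)du+o(1)\Big)^2h^4.$$

*For every $\gamma$, the i.i.d. bandwidth $h\asymp n^{-1/(2\beta+2r+3)}$ gives mean square error $O(n^{-4/(2\beta+2r+3)}+\sigma_n^2/n^2)$.*

**Remark 2.3.** Theorem 2.7 of [15] has three assertions. The first is the i.i.d. limit for $\hat f_n$ when $h=o(n/\sigma_n^2)$. Theorem 2.1 extends it to $h^{2\beta+1}=o(n/\sigma_n^2)$, which is the exact range when $f'(x_0)\neq0$.

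The other two give normal limits with variances $f_Y'(x_0)^2$ and $f_Y(x_0)^2$, under the normalization $nh^\beta/\sigma_n$. They concern $\hat f_n$ when $n/\sigma_n^2=o(h)$, and $\hat F_n$. By (7), the variances under this normalization are

$$O\big(n/(h\sigma_n^2)+h^{2\beta}\big)\qquad\text{and}\qquad O\big(nh/\sigma_n^2+h^{2\beta}\big),$$

and both tend to zero. So these two assertions fail, for instance for Gaussian $Z$, Laplace errors, a Gaussian kernel and $x_0\ne0$. The cause is Lemma B of [15], which states $h^\beta\int g_n\to1$. In fact $\int g_n=\phi_K(0)/\phi_\epsilon(0)=1$.

Condition (5) appears in [15] for the modulus only. Some control of the phase is needed, since shifting $\epsilon$ changes $f_Y(x_0)$ but not the estimator.

### 2.2. General and supersmooth errors

We now drop (5). In view of (3), a second order kernel wastes most of the smoothness of $f$. Define instead

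$$\hat\phi_n(t)=\frac1{n\phi_\epsilon(t)}\sum_{j=1}^ne^{itY_j},\qquad\tilde f_n(x)=\frac1{2\pi}\int_{-T}^{T}e^{-itx}\hat\phi_n(t)dt,\qquad f_n^*(x)=\tilde f_n(x+\bar Y_n-\mathrm E\epsilon).$$

Our condition on the errors is

$$\log(1/|\phi_\epsilon(t)|)=o(m(t))\qquad(t\to\infty).\tag{8}$$

Let $J(T)=\int_{-T}^T(|t|+|\phi_\epsilon(t)|^{-1})dt$. Under (8), $\log J(T)=o(m(T))$. Letting $m(T_n)/\log n$ grow slowly enough, we can therefore choose $T=T_n$ with

$$m(T_n)/\log n\to\infty,\qquad J(T_n)=n^{o(1)}.\tag{9}$$

If $|\phi_\epsilon(t)|\ge ce^{-C|t|}$, then (8) holds and $T_n=\log n/\log\log n$ satisfies (9) for every $\gamma$ and $b$. This case includes all ordinary smooth errors, Cauchy and logistic errors, and the $\log\chi_1^2$ errors of stochastic volatility models.

**Theorem 2.4.** *Assume LRD, (8) and (9).*

*(a) We have $\mathrm E|\tilde f_n-f+\bar X_nf'|_\infty^2=o(a_n^2)$. Hence $(n/\sigma_n)(\tilde f_n-f)\xrightarrow{d}\xi f'$ in the supremum norm, with $\xi$ standard normal.*

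*(b) Let $\gamma<3/4$, $\mathrm EZ^4<\infty$ and $\mathrm E\epsilon^2<\infty$. Put $U_n=\bar Q_n-\bar X_n^2/2$ and $U=\Xi_2-\Xi_1^2/2$. Then*

$$\mathrm E|f_n^*-f-U_nf''|_\infty^2=o(a_n^4).$$

*Moreover, $a_n^{-2}(f_n^*-f)\xrightarrow{d}Uf''$ in the supremum norm, and*

$$a_n^{-4}\,\mathrm E\big(f_n^*(x_0)-f(x_0)\big)^2\to f''(x_0)^2\,\mathrm EU^2.$$

We next show that these rates cannot be improved. Let $\mathcal M(\gamma,A)$ be the class of processes (1) with

$$c_0=1,\qquad A^{-1}\le k^\gamma|c_k|\le A\ \ (k\ge1),\qquad\mathrm EZ=0,\quad\mathrm EZ^2\ge A^{-1},\quad\mathrm EZ^4\le A.$$

For this class we take $b_0=1$ and $b_k=k^{-\gamma}$, so that $m(t)\sim|t|^{1/\gamma}$ in (8). Fix $x_0$ and let

$$\mathcal R_n=\inf_{\hat\theta}\sup_{\mathcal M(\gamma,A)}\mathrm E\big(\hat\theta(Y_1,\dots,Y_n)-f(x_0)\big)^2.$$

Let $\mathcal R_n^{\rm loc}$ be the corresponding risk when an arbitrary unknown constant is added to $(X_j)$.

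**Theorem 2.5.** *Assume (8), and let $A\ge A_0(\gamma,x_0)$.*

*(a) $\mathcal R_n^{\rm loc}\asymp n^{1-2\gamma}$, and $\tilde f_n$ attains this rate.*

*(b) If $\mathrm E\epsilon^2<\infty$, then*

$$\mathcal R_n\asymp n^{2-4\gamma}\quad(\gamma<3/4),\qquad\quad cn^{-1}\le\mathcal R_n\le n^{-1+o(1)}\quad(\gamma\ge3/4),$$

*and $f_n^*$ attains the upper bounds. Under (5), the last bound improves to $Cn^{-1}(\log n)^{2\gamma(\beta+1)}$.*

*The upper bounds hold for the squared supremum norm. The lower bounds hold even if $X_1,\dots,X_n$ are observed.*

**Theorem 2.6.** *Let $\epsilon=\sqrt S\,G$, where $G$ is standard normal and $S>0$ is independent of $G$.*

*(a) If (8) fails, then for every $\kappa>0$ we have $\limsup n^\kappa\mathcal R_n=\infty$ for all sufficiently large $A$.*

*(b) If $\log(1/\phi_\epsilon(t))\asymp t^\beta$ as $t\to\infty$, with $\beta>1/\gamma$, then for all sufficiently large $A$,*

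$$\log(1/\mathcal R_n)\asymp(\log n)^{1/(\beta\gamma)}.$$

*Both statements also hold for $\mathcal R_n^{\rm loc}$.*

**Remark 2.7.** Part (b) covers Gaussian errors and symmetric stable errors of index above $1/\gamma$. For symmetric stable errors of index below $1/\gamma$, Theorem 2.5(a) gives the error-free rate. Thus $\gamma$ determines the rate in the supersmooth case as well, and the risk decays faster than the logarithmic bound of [15, Proposition 2.15]. We do not determine the factor $n^{o(1)}$ in Theorem 2.5(b), and we prove necessity of (8) only for Gaussian scale mixtures.

## 3. Proofs

### 3.1. Ordinary smooth case

*Proof of Theorem 2.1.* Write $\hat F_n^{(r)}(x_0)=n^{-1}\sum_jw_n(Y_j)$. For both values of $r$, the function $w_n$ is bounded and

$$w_n(y)=w_n(0)+\int(e^{ity}-1)\frac{\nu_n(t)}{\phi_\epsilon(t)}dt,\qquad\nu_n(t)=\frac1{2\pi}(-it)^{r-1}e^{-itx_0}\phi_K(ht).\tag{10}$$

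Apply (4). By Fubini's theorem, the corresponding function $H_n$ satisfies

$$H_n(x)-H_n(0)=\int(e^{itx}-1)\nu_n(t)dt.$$

So $L_n$ does not depend on the error law.

*Step 1: the term $L_n$.* Let $I_0=[-1,1]$ and $I_l=\{2^{l-1}<|t|\le2^l\}$ for $l\ge1$. Apply Lemma B with $p=1$ to each measure $\mu_l(dt)=it\,\nu_n(t)1_{I_l}(t)dt$, and call the associated function $H_{n,l}$. Uniformly in $n$ we have $[\mu_l]\le Ce^{-c2^l}$, in the notation of that lemma.

The functions $H_{n,0}$ are uniformly Lipschitz, so $\mathrm{Var}\,H_{n,0}(X_0)\le C$. For $l\ge1$, Plancherel's identity and the boundedness of $f$ give

$$\mathrm{Var}\,H_{n,l}(X_0)\le C\int_{I_l}|\nu_n|^2.$$

Fix $\theta\in(1/\gamma,2)$. Then $\sum_lm(2^l)2^{-l\theta}<\infty$, and the Cauchy–Schwarz inequality yields

$$\sum_{l\ge1}\Big(m(2^l)\int_{I_l}|\nu_n|^2\Big)^{1/2}\le C\Big(\int|t|^\theta|\nu_n(t)|^2dt\Big)^{1/2}=Ch^{-(\theta+2r-1)/2}=o(v_n^{1/2}).$$

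Here we used (6) and $1<\theta<2\le2\beta$. By (3) and dominated convergence,

$$\mathrm EH_n'(X_0)=\int it\,\nu_n(t)\phi_X(t)dt\to-f^{(r)}(x_0).$$

The series $\sum_lH_{n,l}(X_j)$ converges in $L^2$, because $\int|t\nu_n(t)|dt<\infty$. Summing the bounds of Lemma B over $l$ gives

$$\|L_n+f^{(r)}(x_0)\bar X_n\|_2=o\big((v_n/n)^{1/2}+a_n\big).\tag{11}$$

*Step 2: the conditional variance of $M_n$.* Consider the part of the integral in (10) over $|t|\le1$. It is uniformly bounded if $r=1$ and uniformly Lipschitz if $r=0$. In both cases its contribution to $M_n$ has second moment $O(1/n)=o(v_n/n)$. In $M_n$ we may therefore replace $w_n$ by the real function

$$u_n(y)=\int_{|t|>1}e^{ity}\frac{\nu_n(t)}{\phi_\epsilon(t)}dt.$$

Call the resulting average $M_n'$. A change of variables gives

$$\Omega_n(z):=\Big(\frac h{v_n}\Big)^{1/2}u_n(x_0+hz)=\frac1{2\pi}\int_{|t|>h}e^{itz}(-it)^{r-1}\phi_K(t)\frac{h^\beta}{\phi_\epsilon(t/h)}dt.$$

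By (5), the last fraction is bounded in modulus by $C|t|^\beta$ on $|t|>h$. It converges pointwise to a function of modulus $|t|^\beta/|B_1|$. By (6) and Plancherel's identity, $|\Omega_n|_\infty\le C$ and $\Omega_n\to\Omega$ in $L^2(\mathbb R)$, where $\int\Omega^2=D_r$.

Let $q_n(x)=v_n^{-1}\mathrm{Var}\,u_n(x+\epsilon)$. Then

$$q_n(x)=\int\Omega_n^2(z)f_\epsilon(x_0+hz-x)dz-v_n^{-1}\big(\mathrm Eu_n(x+\epsilon)\big)^2.$$

Consequently,

$$|q_n-D_rf_\epsilon(x_0-\cdot)|_1\le|\Omega_n^2-\Omega^2|_1+\int\Omega^2(z)\,|f_\epsilon(\cdot+hz)-f_\epsilon|_1\,dz+\frac{2\pi}{v_n}\int_{|t|>1}|\nu_n|^2.$$

The last integral is $O(h^{-r})$, so all three terms tend to zero. Since $f$ is bounded, $\mathrm E|q_n(X_0)-D_rf_\epsilon(x_0-X_0)|\to0$. The ergodic theorem, applied to $f_\epsilon(x_0-X_j)$, now gives

$$\frac n{v_n}\mathrm{Var}(M_n'\mid\mathcal Z)=\frac1n\sum_{j=1}^nq_n(X_j)\to D_rf_Y(x_0)\quad\text{in }L^1.\tag{12}$$

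Together with (11) and the orthogonality in (4), this proves (7).

*Step 3: the joint limit.* Put $\xi_n=(D_rf_Y(x_0)v_n/n)^{-1/2}M_n'$ and $\xi_n'=n\bar X_n/\sigma_n$. Given $\mathcal Z$, the variable $\xi_n$ is a sum of independent centred terms bounded by

$$C|u_n|_\infty(nv_n)^{-1/2}\le C(nh)^{-1/2}\to0.$$

By (12), its conditional variance tends to 1 in probability. Lindeberg's theorem, applied along almost surely convergent subsequences, gives $\mathrm E[e^{is\xi_n}\mid\mathcal Z]\to e^{-s^2/2}$ in probability. As $\xi_n'$ is $\mathcal Z$-measurable and asymptotically standard normal,

$$\mathrm Ee^{is\xi_n+is'\xi_n'}\to e^{-(s^2+s'^2)/2}.$$

The last assertion of the theorem follows by passing to subsequences along which the two standardized coefficients converge. □

*Proof of Corollary 2.2.* We have $\mathrm E\hat F_n^{(r)}(x_0)=\int K(u)F^{(r)}(x_0-hu)du$. Apply Taylor's formula. □

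### 3.2. General and supersmooth case

Put $\mathcal E_n(T)=n^{-1/2}J(T)+e^{-cm(T)}$, with $c$ small enough. Let $e_{n,1},e_{n,2}$ be the sequences of Lemma B.

**Lemma 3.1.** *Let $T\ge1$. Under the LRD assumption, and also uniformly over $\mathcal M(\gamma,A)$,*

$$\big\|\,|\tilde f_n-f+\bar X_nf'|_\infty\big\|_2\le C(\mathcal E_n(T)+e_{n,1}).\tag{13}$$

*If $\mathrm EZ^4<\infty$ and $\mathrm E\epsilon^2<\infty$, then, with $V_n=(\bar X_n^2+|\bar Q_n|)\min(1,|\bar X_n|)$,*

$$\big\|\,|f_n^*-f-U_nf''|_\infty\big\|_2\le C(\mathcal E_n(T)+e_{n,2}+\|V_n\|_2).\tag{14}$$

*Proof.* Given $\mathcal Z$, the variable $\hat\phi_n(t)$ has mean $n^{-1}\sum_je^{itX_j}$ and variance at most $n^{-1}|\phi_\epsilon(t)|^{-2}$. Let

$$\pi_1(t)=1+it\bar X_n,\qquad\pi_2(t)=\pi_1(t)-t^2\bar Q_n.$$

Apply Lemma B to the point mass of size $it$ at $t$, for which $H(x)=e^{itx}-1$. Since $m(t)^{1/2}\le C(1+|t|)$,

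$$\|\hat\phi_n(t)-\phi_X(t)\pi_p(t)\|_2\le Cn^{-1/2}\big(|t|+|\phi_\epsilon(t)|^{-1}\big)+Ce^{-c|t|}e_{n,p}.\tag{15}$$

The function $f-\bar X_nf'$ has Fourier transform $\phi_X\pi_1$. Bound the supremum norm by the $L^1$ norm of the Fourier transform, and apply Minkowski's integral inequality. Using (15) on $|t|\le T$ and (3) on $|t|>T$ gives (13).

For (14) we may assume $\mathrm E\epsilon=0$. The transforms of $f_n^*$ and $f+U_nf''$ are $e^{-it\bar Y_n}\hat\phi_n(t)1_{|t|\le T}$ and $\phi_X(t)(1-t^2U_n)$. From the identity

$$e^{-iu}(1+iu)-1-u^2/2=\int_0^us(e^{-is}-1)ds$$

we obtain

$$\big|e^{-it\bar Y_n}\pi_2(t)-(1-t^2U_n)\big|\le|t\bar\epsilon_n\pi_2(t)|+C(1+|t|)^3V_n.$$

As $\bar\epsilon_n$ is independent of $\pi_2$, the right side has $L^2$ norm at most $C(1+|t|)^3(n^{-1/2}+\|V_n\|_2)$. Integrate this against $|\phi_X|$ and use (15) and (3) as before. □

*Proof of Theorem 2.4.* By (9), $\mathcal E_n(T_n)=n^{-1/2+o(1)}$. This is $o(a_n)$, and it is $o(a_n^2)$ if $\gamma<3/4$. So (a) follows from (13).

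By Lemma C, the variables $a_n^{-4}(\bar X_n^2+|\bar Q_n|)^2$ are uniformly integrable. Since $\bar X_n\to0$ in probability, $\|V_n\|_2=o(a_n^2)$. Now (14) gives the expansion in (b), and (2) gives the limit law. Uniform integrability also gives $a_n^{-4}\mathrm EU_n^2\to\mathrm EU^2$. □

For the lower bounds we use Le Cam's two-point argument [22, Chapter 2]. Suppose the laws of the data under two models are at total variation distance at most $1/2$, and the values of $f(x_0)$ differ by $\Delta$. Then every estimator has risk at least $\Delta^2/16$ under one of the models. By Pinsker's inequality, it suffices that the Kullback–Leibler divergence is at most $1/2$.

*Proof of Theorem 2.5. Upper bounds.* Here $a_n=n^{1/2-\gamma}$. Part (a) follows from (13) and Lemma C, because $|\tilde f_n-f|_\infty$ is unchanged when a constant is added to $(X_j)$.

For (b), inequality (14) gives, uniformly over the class,

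$$\big\|\,|f_n^*-f|_\infty\big\|_2\le C\big(\mathcal E_n(T)+e_{n,2}+\|\bar X_n\|_4^2+\|\bar Q_n\|_2\big).$$

By Lemmas B and C, the last three terms are $O(a_n^2)$ if $\gamma<3/4$ and $O(n^{-1/2}\log n)$ otherwise. Now use (9). Under (5), take instead $T=C(\log n)^\gamma$ with $C$ large. Then $\mathcal E_n(T)=O(n^{-1/2}(\log n)^{\gamma(\beta+1)})$, and $\gamma(\beta+1)>1$.

*Lower bounds.* Adding independent errors cannot increase total variation, so we may assume that the $X_j$ are observed. Let $d=1-\gamma$ and $\sum c_kz^k=(1-z)^{-d}$. These coefficients are positive, decreasing and of order $k^{-\gamma}$. Let $Z\sim N(0,1+x_0^2)$. Then $X_0\sim N(0,v)$ with $v>x_0^2$, and the $N(0,v)$ density at $x_0$ has a negative derivative in $v$ on $(x_0^2,\infty)$. We compare this model with three alternatives. Let $\delta>0$ be a small constant.

(i) Take the means $x_0+1$ and $x_0+1+\delta a_n$. By Lemma D the divergence is at most $C\delta^2a_n^2n^{1-2d}=C\delta^2$. Also $\Delta\ge c\delta a_n$. This proves (a).

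(ii) Multiply the variance of $Z$ by $1+\delta n^{-1/2}$. By Lemma D the divergence is at most $C\delta^2$, and $\Delta\ge c\delta n^{-1/2}$. Hence $\mathcal R_n\ge c/n$.

(iii) Let $n\ge2$ and $\varrho=1-1/n$. Replace $c_k$ by $c_k+\delta c_k'$, where

$$c_0'=0,\qquad c_k'=\frac1n\sum_{l=1}^k\varrho^{l-1}c_{k-l}.$$

The terms with $l\le k/2$ contribute at most $c_{\lceil k/2\rceil}\le Cc_k$. The others contribute at most

$$n^{-1}\varrho^{k/2-1}\sum_{l<k}c_l\le C(k/n)e^{-k/(2n)}c_k\le Cc_k.$$

So $0\le c_k'\le Cc_k$, and the new model lies in $\mathcal M(\gamma,A)$ for large $A$. For $k\ge n$ we have $c_k'\ge(1-\varrho^k)c_k\ge c_k/2$. The variance of $X_0$ therefore stays bounded and increases by at least $\delta\sum_{k\ge n}c_k^2$. This gives $\Delta\ge c\delta n^{1-2\gamma}$.

The transfer function is multiplied by $1+\delta z/(n(1-\varrho z))$. Hence the spectral density is multiplied by $1+g$, where $|g(\lambda)|\le C\delta/(1+n|\lambda|)$ on $[-\pi,\pi]$. By Lemma D the divergence is at most

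$$C\delta^2\int_{\mathbb R}(1+|u|)^{-2}(1+|u|^{-2d})du\le C\delta^2.$$

Thus $\mathcal R_n\ge cn^{2-4\gamma}$. □

*Proof of Theorem 2.6.* The function $\Psi(t)=-\log\phi_\epsilon(t)=-\log\mathrm Ee^{-St^2/2}$ increases continuously and strictly from $0$ to $\infty$ on $[0,\infty)$. Define $t_n$ by $\Psi(t_n)=3\log n$. We show that for every $\lambda>0$, all $A\ge A_0(\lambda,\gamma,x_0)$ and all large $n$,

$$\mathcal R_n\ge c\exp(-\lambda t_n^{1/\gamma}).\tag{16}$$

*Step 1: two models.* In this proof, hats denote Fourier transforms. Let $\ell=1/(1+|x_0|)$. Choose a symmetric Schwartz density $p$ such that $\hat p$ is nonnegative and supported in $[-\ell,\ell]$. For example, let $\hat p$ be the normalized convolution square of a smooth, even, nonnegative bump. Let $q$ be the density with $\hat q(t)=(1+t^2)^{-3}$. For $T\ge2$ set

$$p_0=\tfrac12(p+q),\qquad p_1=p_0+u,\qquad u(z)=\tfrac12p(z)\cos(T(z-x_0)).$$

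The transform

$$\hat u(t)=\tfrac14\big[e^{-iTx_0}\hat p(t+T)+e^{iTx_0}\hat p(t-T)\big]$$

is supported in $\{T/2\le|t|\le3T/2\}$. So $p_1$ is a density with the same moments as $p_0$. We use $p_0$ and $p_1$ as innovation densities, with $c_0=1$ and $c_k=\eta k^{-\gamma}$ for $k\ge1$, where $0<\eta\le1/4$. Both models lie in $\mathcal M(\gamma,A)$ once $A$ is large in terms of $\eta$ and $x_0$. Call their marginal densities $f_0$ and $f_1$.

*Step 2: separation.* Let $\Pi_j(t)=\prod_{k\ge1}\hat p_j(\eta k^{-\gamma}t)$ for $j=0,1$. We have $\hat p_0\ge\hat q/2$ and $\hat p_0(t)\ge1-Ct^2$. Hence $-\log\hat p_0(t)\le C\log(1+t^2)$ for all $t$, and

$$-\log\Pi_0(t)\le C\int_0^\infty\log(1+\eta^2t^2x^{-2\gamma})dx=C_1|\eta t|^{1/\gamma}.$$

Lemma A, applied to the coefficients $k^{-\gamma}$, gives $|\Pi_j(t)|\le C\exp(-c|\eta t|^{1/\gamma})$. None of these constants depends on $\eta$ or $T$.

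On $|t|\le T/(2\eta)$ we have $\Pi_1=\Pi_0$, and this interval contains the support of $\hat u$. Fourier inversion gives

$$2\pi\big(f_1(x_0)-f_0(x_0)\big)=\frac12\int_{-\ell}^{\ell}\cos(sx_0)\hat p(s)\Pi_0(T+s)ds+O\big(\eta^{-1}e^{-C_2T^{1/\gamma}}\big),$$

where $C_2>0$ does not depend on $\eta$ or $T$. Since $|sx_0|\le1$, the integral is at least $c\exp(-C_1(2\eta T)^{1/\gamma})$. Fix $\eta$ so small that $C_1(2\eta)^{1/\gamma}<C_2$. Then, for large $T$,

$$f_1(x_0)-f_0(x_0)\ge c\exp\big(-C_1(2\eta T)^{1/\gamma}\big).\tag{17}$$

*Step 3: closeness of the laws.* Put $\Gamma=1+\sum_{k\ge1}k^{-2\gamma}$, $\sigma^2=2t_n^{-2}\log n$ and $T=\sqrt{20\Gamma}\,t_n$. By Markov's inequality,

$$\mathrm P(S<\sigma^2)\le e^{\sigma^2t_n^2/2}\phi_\epsilon(t_n)=n^{-2}.$$

Condition on the mixing variables $S_1,\dots,S_n$. If all are at least $\sigma^2$, the error vector is distributed as an $N(0,\sigma^2I)$ vector plus an independent vector. By Lemma E, the total variation distance between the two laws of $(Y_1,\dots,Y_n)$ is therefore at most

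$$n^{-1}+Cne^{-2\log n}\to0.$$

Now (16) follows from (17) by taking $\eta$ small enough.

*Step 4: conclusion.* If (8) fails, there are $\delta>0$ and $s_j\to\infty$ with $\Psi(s_j)\ge\delta s_j^{1/\gamma}$. For $n_j=\lfloor e^{\Psi(s_j)/3}\rfloor$ we have $t_{n_j}\le s_j$, so $t_{n_j}^{1/\gamma}\le3\delta^{-1}\log(n_j+1)$. Taking $\lambda<\kappa\delta/3$ in (16) proves (a).

In case (b), $t_n\asymp(\log n)^{1/\beta}$, and (16) is the required lower bound on the risk. For the upper bound use $\tilde f_n$ with $T=(c\log n)^{1/\beta}$, where $c$ is so small that $J(T)=O(n^{1/4})$. By (13),

$$\mathcal R_n\le\mathcal R_n^{\rm loc}\le C\big(n^{-1/2}+n^{1-2\gamma}+\exp\{-c(\log n)^{1/(\beta\gamma)}\}\big).$$

The last term dominates, since $\beta\gamma>1$. □

## Appendix A

In this appendix we use only that, for some $A$, $k_0$ and $\delta>0$,

$$|c_k|\le Ab_k\ \ (k\ge0),\qquad|c_k|\ge b_k/A\ \ (k\ge k_0),\qquad|\phi_Z(u)|\le e^{-\delta u^2}\ \ (|u|\le\delta).$$

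By Taylor's formula for $\phi_Z$, this holds under the LRD assumption. It also holds with common constants on $\mathcal M(\gamma,A)$, and the inequalities below are uniform over that class. Let $\Phi_k(t)=\prod_{0\le l<k}\phi_Z(c_lt)$, so that $\Phi_\infty=\phi_X$.

**Lemma A.** *There is an integer $k_*$ such that $|\Phi_k(t)|\le Ce^{-cm(t)}$ for all $t$ and all $k_*m(t)\le k\le\infty$.*

*Proof.* Since $b_{k+1}/b_k\to1$, we have $|t|b_{m(t)}\to1$ as $|t|\to\infty$. Choose an integer $j$ with $Aj^{-\gamma}<\delta$. By regular variation and monotonicity, for large $|t|$,

$$c\le|c_lt|\le\delta\qquad\text{whenever }jm(t)\le l<2jm(t).$$

Each of these factors has modulus at most $e^{-\delta c^2}$. Take $k_*=2j$, and enlarge $C$ to cover bounded $t$. □

For a nonnegative nonincreasing sequence $(d_k)_{k\ge0}$, extended by zero to $k<0$, define

$$\Lambda_n(d)^2:=\frac1{n^2}\sum_{l\le n}\Big(\sum_{j=1}^nd_{j-l}\Big)^2\le\frac2n\Big(\sum_{k<2n}d_k\Big)^2+\sum_{k>n}d_k^2.\tag{18}$$

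The inequality follows by separating $l>-n$ from $l\le-n$. Let $\tau_k^2=\sum_{l\ge k}b_l^2$. By Karamata's theorem, $\tau_k\asymp a_k$ and $\Lambda_n(b)=O(a_n)$. We write $\mathcal F_j=\sigma(Z_l,l\le j)$ and $P_j=\mathrm E[\,\cdot\mid\mathcal F_j]-\mathrm E[\,\cdot\mid\mathcal F_{j-1}]$.

**Lemma B.** *Let $\mu$ be a finite complex measure on $[-T,T]$. With $c>0$ a sufficiently small constant, put*

$$H(x)=\int\frac{e^{itx}-1}{it}\mu(dt),\qquad[\mu]=\int e^{-c|t|}|\mu|(dt),$$

$$R_j^{(1)}=H(X_j)-\mathrm EH(X_0)-X_j\,\mathrm EH'(X_0),\qquad R_j^{(2)}=R_j^{(1)}-Q_j\,\mathrm EH''(X_0).$$

*For $p=1$, and for $p=2$ if $\mathrm EZ^4<\infty$,*

$$\|\bar R_n^{(p)}\|_2\le C\Big(\frac{m(T)}n\Big)^{1/2}\big(\|H(X_0)-\mathrm EH(X_0)\|_2+[\mu]\big)+[\mu]\,e_{n,p}.$$

*Here $C$ and $e_{n,p}$ do not depend on $\mu$ or $T$, and*

$$e_{n,1}=o(a_n),\qquad e_{n,2}=o(a_n^2)\ \text{ if }\gamma<3/4,\qquad e_{n,2}=O(n^{-1/2})\ \text{ if }\gamma\ge3/4.$$

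*Proof.* Write $R_j=R_j^{(p)}$ and $N=k_*m(T)$. By (3) and $m(t)\ge c|t|$, we have $|\mathrm EH'(X_0)|+|\mathrm EH''(X_0)|\le C[\mu]$. Hence

$$\|R_0\|_2\le\|H(X_0)-\mathrm EH(X_0)\|_2+C[\mu].$$

The variables $R_j-\mathrm E[R_j\mid\mathcal F_{j-N}]$ are orthogonal at lags $N$ and larger. So their average has norm at most $(2N/n)^{1/2}\|R_0\|_2$. This gives the first term of the bound.

It remains to treat $\mathrm E[R_j\mid\mathcal F_{j-N}]=\sum_{k\ge N}P_{j-k}R_j$. Fix $k\ge N$ and put

$$\zeta=c_kZ_{-k},\qquad W=\sum_{l>k}c_lZ_{-l},\qquad\psi(t)=\mathrm Ee^{it(\zeta+W)}.$$

Then $\phi_X=\Phi_k\psi$, and

$$P_{-k}X_0=\zeta,\qquad P_{-k}Q_0=\zeta W,\qquad P_{-k}e^{itX_0}=\Phi_k(t)(e^{it\zeta}-\mathrm Ee^{it\zeta})e^{itW}.$$

Therefore

$$P_{-k}R_0=\int\Phi_k(t)\Big\{\frac{e^{it\zeta}-\mathrm Ee^{it\zeta}-it\zeta}{it}\,e^{itW}+\zeta\,\Delta_p(t)\Big\}\mu(dt),$$

where $\Delta_1=e^{itW}-\psi$ and $\Delta_2=e^{itW}-(1+itW)\psi$.

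The fraction is the centred version of $(e^{it\zeta}-1-it\zeta)/(it)$. Its $L^2$ norm is thus at most $C(1+|t|)b_k\omega_k$, where

$$\omega_k=\|Z\min(1,b_k|Z|)\|_2\downarrow0.$$

Also $\|\Delta_1\|_2\le C|t|\tau_k$. If $\mathrm EZ^4<\infty$, then $\omega_k\le Cb_k$, $\|W\|_4\le C\tau_k$, and

$$\|\Delta_2\|_2\le\|e^{itW}-1-itW\|_2+|1-\psi|\,\|1+itW\|_2\le C(1+|t|)^3\tau_k^2.$$

On $[-T,T]$, Lemma A bounds $|\Phi_k(t)|$ by an exponential in $-|t|$, which absorbs the powers of $1+|t|$. Since $\zeta$ and $W$ are independent,

$$\|P_{-k}R_0\|_2\le C[\mu]\,d_k^{(p)},\qquad d_k^{(1)}=b_k(\omega_k+\tau_k),\quad d_k^{(2)}=b_k(b_k+\tau_k^2).$$

The projections $P_l$ are mutually orthogonal. So the average of $\mathrm E[R_j\mid\mathcal F_{j-N}]$ has norm at most $[\mu]e_{n,p}$, with $e_{n,p}=C\Lambda_n(d^{(p)})$.

As $d_k^{(1)}=o(b_k)$ and $\sum b_k=\infty$, (18) gives $e_{n,1}=o(a_n)$. As $d_k^{(2)}=k^{1-3\gamma+o(1)}$, it gives

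$$e_{n,2}\le n^{\max(-1/2,\ 3/2-3\gamma)+o(1)},$$

which is $o(a_n^2)$ for $\gamma<3/4$. For $\gamma\ge3/4$ the sequence $d^{(2)}$ is summable and nonincreasing, so $e_{n,2}=O(n^{-1/2})$. □

**Lemma C.** *We have $\|\bar X_n\|_2\le Ca_n$. If $\mathrm EZ^4<\infty$, then $\|\bar X_n\|_4\le Ca_n$, the variables $(\bar X_n/a_n)^4$ are uniformly integrable, and*

$$\|\bar Q_n\|_4\le Ca_n^2\quad(\gamma<3/4),\qquad\|\bar Q_n\|_4\le Cn^{-1/2}\log n\quad(\gamma\ge3/4,\ b_k=k^{-\gamma},\ n\ge2).$$

*Proof.* For $p\ge2$ and centred $\mathcal F_n$-measurable $V\in L^p$, the inequalities of Burkholder and Minkowski give $\|V\|_p^2\le C_p\sum_l\|P_lV\|_p^2$. Hence

$$\|\bar X_n\|_p\le C\|Z\|_p\Lambda_n(b),\qquad\|\bar Q_n\|_4\le C\Lambda_n\big((b_k\tau_k)_k\big).$$

The stated bounds follow from (18) and Karamata's theorem.

For uniform integrability, split $Z$ into a bounded centred part and a centred part with arbitrarily small $L^4$ norm. This splits $\bar X_n/a_n$ into a sequence bounded in $L^6$ and a sequence uniformly small in $L^4$. □

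## Appendix B

**Lemma D.** *Let $s_0(\lambda)=\sigma_Z^2|1-e^{i\lambda}|^{-2d}$ with $0<d<1/2$, and let $s_1=(1+g)s_0\ge0$ with $g$ even and bounded. Let $\Sigma_0,\Sigma_1$ be the $n\times n$ matrices with entries $(2\pi)^{-1}\int_{-\pi}^\pi e^{i(j-k)\lambda}s_l(\lambda)d\lambda$, $l=0,1$. Then $\mathbf 1^\top\Sigma_0^{-1}\mathbf 1\le Cn^{1-2d}$. Moreover,*

$$\mathrm{KL}\big(N(0,\Sigma_1),N(0,\Sigma_0)\big)\le Cn\int_{-\pi}^\pi g^2(\lambda)\big(1+|n\lambda|^{-2d}\big)d\lambda,$$

*provided the right side is at most $1/4$.*

*Proof.* Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis, with real coefficients, of the polynomials of degree less than $n$ in $L^2(s_0\,d\lambda/2\pi)$. Then $\mathcal K(\lambda)=\sum_j|\varphi_j(e^{i\lambda})|^2$ is the supremum of $|\varphi(e^{i\lambda})|^2$ over such polynomials $\varphi$ of norm one. Each $\varphi$ is reproduced by convolution with $\sum_{0\le k<n}e^{ik\lambda}$. The Cauchy–Schwarz inequality and the bound $1/s_0(\lambda-u)\le C(|\lambda|^{2d}+|u|^{2d})$ give

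$$\mathcal K(\lambda)\le C\int_{-\pi}^\pi\min(n^2,u^{-2})\big(|\lambda|^{2d}+|u|^{2d}\big)du\le Cn\big(|\lambda|^{2d}+n^{-2d}\big).$$

The first claim follows because $\mathbf 1^\top\Sigma_0^{-1}\mathbf 1=\mathcal K(0)$.

In the basis $(\varphi_j)$ the two covariance matrices become $I$ and $I+G$, where $G_{jk}=\langle g\varphi_j,\varphi_k\rangle$. By Bessel's inequality,

$$\mathrm{tr}\,G^2\le\frac1{2\pi}\int_{-\pi}^\pi g^2s_0\,\mathcal K\,d\lambda.$$

The divergence equals $\frac12(\mathrm{tr}\,G-\log\det(I+G))$. This is at most $\mathrm{tr}\,G^2$ when $\mathrm{tr}\,G^2\le1/4$. □

**Lemma E.** *Let $p_0$ and $p_1=p_0+u$ be centred densities with finite variance, where $\hat u$ is supported in $\{T/2\le|t|\le3T/2\}$. Suppose that $\sum c_k^2\le\Gamma$, that the errors are $N(0,\sigma^2)$, and that $y:=\sigma^2T^2/(20\Gamma)\ge1$. Then the laws of $(Y_1,\dots,Y_n)$ under the two innovation densities are at total variation distance at most $Cne^{-y}$, with $C$ absolute.*

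*Proof.* Let $\mathcal N_v$ be the $N(0,v)$ density. We first recall a standard heat kernel estimate (cf. [2, Lemma 2.4]). Fix a smooth $\chi$ equal to 1 on $\{1/2\le|t|\le3/2\}$ and supported in $\{1/3\le|t|\le2\}$. Put $\chi_v(t)=\chi(t)e^{-vT^2t^2/2}$.

The transform of $u*\mathcal N_v$ is $\hat u(t)\chi_v(t/T)$. By scaling, the Cauchy–Schwarz inequality and Plancherel's identity, the inverse transform of $\chi_v(\cdot/T)$ has $L^1$ norm at most $C(|\chi_v|_2+|\chi_v'|_2)$. As $|u|_1\le2$,

$$|u*\mathcal N_v|_1\le C(1+vT^2)e^{-vT^2/18}\le Ce^{-vT^2/20}.\tag{19}$$

The data vector is $\sum_{l\le n}Z_l\mathbf c_l+\sigma\mathbf G$. Here $\mathbf G$ is standard normal in $\mathbb R^n$ and $\mathbf c_l=(c_{j-l})_{j=1}^n$, with $c_k=0$ for $k<0$. The Euclidean norms satisfy $|\mathbf c_l|^2\le\Gamma$ and $\sum_l|\mathbf c_l|^2\le n\Gamma$.

Change the laws of $Z_n,Z_{n-1},\dots$ from $p_0$ to $p_1$ one at a time. The cost of step $l$ in total variation is at most the distance between the two laws of $Z_l\mathbf c_l+\sigma\mathbf G$. This is zero if $\mathbf c_l=0$. Otherwise, projection on $\mathbf c_l$ shows that it equals $\frac12|u*\mathcal N_{\sigma^2/|\mathbf c_l|^2}|_1$. By (19) it is at most

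$$C\exp(-y\Gamma/|\mathbf c_l|^2)\le Ce^{-y}|\mathbf c_l|^2/\Gamma,$$

because $e^{-yz}\le e^{-y}/z$ for $y,z\ge1$. The costs sum to at most $Cne^{-y}$.

Finally, the intermediate laws converge in total variation to the law under $p_1$. Indeed, $\sum_{l\le-N}Z_l\mathbf c_l\to0$ in $L^2$ under either density, and shifting $\sigma\mathbf G$ by a vector $\mathbf x$ changes its law by at most $|\mathbf x|/\sigma$. □
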